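# A simple deterministic approximation scheme for congruency-constrained cuts with constant modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the congruency-constrained minimum cut problem, we are given an undirected graph with non-negative edge weights and look for a cheapest cut whose number of vertices is congruent to $r$ modulo $m$. Nägele and Zenklusen obtained a polynomial time randomized approximation scheme for every constant $m$ by combining random contractions, splitting-off, and a recursion on the modulus. We give a short proof of their theorem that needs none of these tools. We show that, in every feasible instance, some $(1+\varepsilon)$-approximate solution is a union of at most $m$ minimum cuts between small sets of terminals. Trying all choices of terminals is a deterministic algorithm with running time $|V|^{O(m\log(2/\varepsilon))}$ for $\varepsilon\in(0,1]$. The analysis uses only submodularity, a greedy choice, and the pigeonhole principle. It also yields an exact quasi-polynomial algorithm for constant $m$ and polynomially bounded integer weights, and it extends to non-negative submodular functions.

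**Keywords** Minimum cuts · Congruency constraints · Approximation schemes · Submodular functions

**Mathematics Subject Classification** 90C27 · 90C35 · 68W25

## 1 Introduction

Global minimum cuts, minimum $s$–$t$ cuts, and minimum odd cuts can all be computed in polynomial time. Each of the three problems prescribes the residue of a vertex count on one side of the cut. Nägele and Zenklusen [8] studied the following common generalization, where we write $\gamma(C):=\sum_{v\in C}\gamma(v)$.

> **Congruency-Constrained Minimum Cut (CCMC):** The input is an undirected graph $G=(V,E)$, weights $w\colon E\to\mathbb R_{\ge0}$, multiplicities $\gamma\colon V\to\mathbb Z_{\ge0}$, a modulus $m\in\mathbb Z_{>0}$, and a residue $r\in\mathbb Z_{\ge0}$. Find a set attaining
> $$\mathrm{OPT}:=\min\{\,w(\delta(C)) \mid \emptyset\subsetneq C\subsetneq V,\ \gamma(C)\equiv r \pmod m\,\}.$$

Part of the interest in (CCMC) comes from integer programs with bounded subdeterminants, where parity-constrained cuts were used to solve the bimodular case [1]. The problem contains minimum bisection if $m$ is unbounded, so one usually takes $m$ to be constant. Exact polynomial time algorithms are then known if $m$ is a prime power [7] and, with randomization, if $m$ is a product of two primes [8].

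For an arbitrary constant modulus, the main theorem of [8] provides a polynomial time randomized approximation scheme (PRAS). This is an algorithm that, for each fixed $\varepsilon>0$, runs in polynomial time and finds a $(1+\varepsilon)$-approximate solution with probability at least $1-1/|V|$. The proof in [8] is the only one we are aware of. It guesses the optimal value and alternates between two kinds of steps. The first contracts a random pair of vertices, drawn using a weighted, algorithmic form of Lovász's splitting-off theorem. The second passes to a divisor of $m$ and later repairs the residue with a family of cheap cuts.

The purpose of this paper is to replace this machinery by one enumeration with a short analysis. We fix a few sources and sinks such that forcing any one further vertex into the source side is cheap. The resulting minimum cuts are nested enough for the pigeonhole principle to give the right residue with a union of at most $m$ of them. Submodularity then shows that this union is cheap as well.

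### 1.1 Our results

Our main result is the theorem of [8] in a deterministic form. Running times count arithmetic operations.

**Theorem 1.** *For $\varepsilon\in(0,1]$, there is a deterministic algorithm with running time $|V|^{O(m\log(2/\varepsilon))}$ that, given a (CCMC) instance with modulus $m$, returns a feasible cut of value at most $(1+\varepsilon)\,\mathrm{OPT}$ or correctly reports infeasibility. In particular, (CCMC) with constant modulus admits a PRAS.*

For comparison, the bound stated in [8] for $\varepsilon<1$ is $\log(w_{\max}/w_{\min})\cdot|V|^{O(m\log m/\varepsilon)}\cdot 2^{O(m^2)}$. Because our exponent is only logarithmic in $1/\varepsilon$, we also obtain an exact algorithm. It is quasi-polynomial for constant $m$ and polynomially bounded integer weights.

**Corollary 2.** *(CCMC) with non-negative integer edge weights of total weight $W$ can be solved exactly and deterministically in time $|V|^{O(m\log(W+2))}$.*

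Finally, the proof depends neither on the graph nor on the cyclic structure of the constraint.

**Theorem 3.** *Let $f\colon 2^V\to\mathbb Q_{\ge0}$ be a submodular function given by a value oracle. Let $\Gamma$ be an abelian group of order $m$, given by its addition table, and let $\gamma\colon V\to\Gamma$, $r\in\Gamma$, and $\varepsilon\in(0,1]$. With $|V|^{O(m\log(2/\varepsilon))}$ oracle calls and operations, one can deterministically find a $(1+\varepsilon)$-approximate solution of $\min\{f(C)\mid \emptyset\subsetneq C\subsetneq V,\ \gamma(C)=r\}$, or detect infeasibility.*

This covers cuts in directed graphs and in hypergraphs, for example. We do not settle whether (CCMC) can be solved exactly in polynomial time for every constant modulus.

### 1.2 Further discussion of related work

The study of parity-constrained cuts goes back to Padberg and Rao [12]. Goemans and Ramakrishnan [4] handled more general constraints by enumerating minimizers with a few elements forced in or out. Nägele, Sudakov, and Zenklusen [7] showed that such an enumeration minimizes submodular functions exactly under a congruency constraint of constant prime power modulus. For all other moduli, Brakensiek, Gopi, and Guruswami [3] constructed set systems that obstruct this analysis. Our algorithm is a close relative of the one in [7]. It differs in considering *unions* of minimizers and in accepting a small error.

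Three ideas in our proof have earlier sources.

- Treating the two sides of a cut separately and combining the outcomes by uncrossing is the strategy of [4, 7]. Beideman, Chandrasekaran, and Wang [2] use it for near-minimum cuts. Lemma 6 adapts this step to unions.
- The zero-sum argument in Lemma 8 is that of Nägele, Nöbel, Santiago, and Zenklusen [6, Theorem 10], who used it to decide feasibility of a group constraint over a lattice family.
- The geometric decrease in Lemma 7 follows the classical greedy analysis of Nemhauser, Wolsey, and Fisher [9]. Small terminal sets that certify the value of an integer-valued symmetric submodular function appear in work of Oum and Seymour [10]. For such functions, Oum and Sokołowski [11] recently handled cardinality constraints in polynomial time when the optimal value is bounded by a constant.

Our contribution is to apply the feasibility argument to a family of minimum cuts whose cost is controlled by the greedy choice, and to do so twice, so that both terminal sets become small. All three steps are proved below. The only outside result needed for Theorem 1 is that maximum flows can be computed in strongly polynomial time [13].

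### 1.3 Organization of the paper

Section 2 presents the algorithm and derives Theorem 1 from a statement about one side of a cut, Theorem 5. That statement is proved in Sect. 3. Section 4 contains the proofs of Corollary 2 and Theorem 3.

## 2 An overview of the approach

We write $f(X):=w(\delta(X))$, $\overline X:=V\setminus X$, and $S+v:=S\cup\{v\}$. All congruences are modulo $m$, and a *cut* is a set different from $\emptyset$ and $V$. The function $f$ is non-negative, symmetric (that is, $f(X)=f(\overline X)$), and submodular:
$$f(X\cup Z)+f(X\cap Z)\le f(X)+f(Z)\qquad\text{for all }X,Z\subseteq V.$$

For disjoint nonempty sets $A,B\subseteq V$, an *$A$–$B$ cut* is a set $X$ with $A\subseteq X\subseteq\overline B$. Let $M(A,B)$ be inclusion-wise minimal among the $A$–$B$ cuts of minimum value. We use the following standard uncrossing property.

**Observation 4.** *Let $Z=M(A,B)$ and $A\subseteq X\subseteq V$. If $f(X\cup Z)\ge f(X)$, then $Z\subseteq X$.*

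*Proof.* Submodularity gives $f(X\cap Z)\le f(Z)$. As $X\cap Z$ is an $A$–$B$ cut contained in $Z$, it equals $Z$ by the choice of $Z$. □

In particular, $M(A,B)$ is contained in every minimum $A$–$B$ cut, so it is unique. It consists of the vertices reachable from $A$ in the residual network of a maximum $A$–$B$ flow.

Our candidate solutions are unions of such cuts. For nonempty sets $S,Q,B\subseteq V$ with $B\cap(S\cup Q)=\emptyset$, define
$$U(S,Q,B):=\bigcup_{v\in Q}M(S+v,\,B).$$
This set contains $S\cup Q$ and avoids $B$, so it is a cut. The key statement is that, at a small loss, any cut can be replaced by such a union with small sets $S$ and $Q$.

**Theorem 5.** *Let $C$ be a cut and $\eta>0$. There are nonempty sets $S,Q\subseteq C$ with $|S|\le 1+m\ln(1+1/\eta)$ and $|Q|\le m$ such that $Y=U(S,Q,\overline C)$ satisfies*
$$\gamma(Y)\equiv\gamma(C)\qquad\text{and}\qquad f(Y)\le(1+\eta)f(C).$$

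We cannot yet find $Y$ by enumeration, because the sink set $\overline C$ may be large. However, a sink set that is itself one of our unions can be replaced by its few terminals.

**Lemma 6.** *Let $Y=U(S,Q,B)$. Then $M(A,Y)=M(A,S\cup Q)$ for every nonempty $A\subseteq\overline Y$.*

*Proof.* Let $N=M(A,S\cup Q)$. Fix $v\in Q$ and let $Z=M(S+v,B)\subseteq Y$. Since $A$ avoids $Z$, the set $N\setminus Z$ is an $A$–$(S\cup Q)$ cut. Hence
$$f(\overline N\cup Z)=f(N\setminus Z)\ge f(N)=f(\overline N).\tag{1}$$
As $S+v\subseteq\overline N$, Observation 4 gives $Z\subseteq\overline N$. This holds for all $v\in Q$, so $N$ is an $A$–$Y$ cut. Every $A$–$Y$ cut is also an $A$–$(S\cup Q)$ cut, because $S\cup Q\subseteq Y$. Thus $N$ is a minimum $A$–$Y$ cut and is inclusion-wise minimal among these. □

We therefore apply Theorem 5 twice. The first application turns the sink side into a union, and the second does the same for the source side. This leads to the following algorithm.

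> **Algorithm 1: Enumerating unions of minimum cuts**
>
> **Input:** A (CCMC) instance and $\varepsilon\in(0,1]$.
>
> 1. Let $k=1+\lfloor m\ln(1+3/\varepsilon)\rfloor$.
> 2. Compute $U(S,Q,B)$ for all nonempty $S,Q,B\subseteq V$ with $|S|\le k$, $|Q|\le m$, $|B|\le k+m$, and $B\cap(S\cup Q)=\emptyset$.
> 3. Among the computed cuts $Y$ with $\gamma(Y)\equiv r$, return one of smallest value. If there is none, report infeasibility.

*Proof of Theorem 1.* The algorithm only returns feasible cuts. Suppose the instance is feasible, let $C^*$ be optimal, and set $\eta=\varepsilon/3$.

Theorem 5 applied to $\overline{C^*}$ gives a cut $Y'=U(S',Q',C^*)$ with $|S'|\le k$ and $|Q'|\le m$ such that
$$\gamma(Y')\equiv\gamma(V)-r\qquad\text{and}\qquad f(Y')\le(1+\eta)\,\mathrm{OPT}.$$
Theorem 5 applied to $\overline{Y'}$ then gives $S,Q\subseteq\overline{Y'}$ with $|S|\le k$ and $|Q|\le m$ such that $Y=U(S,Q,Y')$ satisfies
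$$\gamma(Y)\equiv\gamma(\overline{Y'})\equiv r\qquad\text{and}\qquad f(Y)\le(1+\eta)^2\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$
By Lemma 6, we have $M(S+v,Y')=M(S+v,S'\cup Q')$ for each $v\in Q$. Hence $Y=U(S,Q,S'\cup Q')$, and this cut is computed in step 2.

Step 2 considers at most $|V|^{2k+2m}$ triples and performs at most $m$ maximum flow computations for each. As $k+m=O(m\log(2/\varepsilon))$, the running time bound follows. □

## 3 Good unions through a greedy choice of terminals

It remains to prove Theorem 5. Throughout this section, the cut $C$ and the number $\eta>0$ are fixed. We first choose $S$ to control the value of the union, and then choose $Q$ to control its residue.

**Lemma 7.** *There is a nonempty set $S\subseteq C$ with $|S|\le1+m\ln(1+1/\eta)$ such that $f(U(S,Q,\overline C))\le(1+\eta)f(C)$ for every nonempty $Q\subseteq C$ with $|Q|\le m$.*

**Lemma 8.** *For every nonempty $S\subseteq C$, there is a nonempty set $Q\subseteq C$ with $|Q|\le m$ and $\gamma(U(S,Q,\overline C))\equiv\gamma(C)$.*

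*Proof of Theorem 5.* Take $S$ from Lemma 7, and apply Lemma 8 to this set to obtain $Q$. □

### 3.1 Proof of Lemma 7

For nonempty $S\subseteq C$, define
$$\mu(S):=f(M(S,\overline C))\qquad\text{and}\qquad\sigma(S):=(1+\eta)f(C)-\mu(S).$$
Since $0\le\mu(S)\le f(C)$, the slack $\sigma(S)$ always lies between $\eta f(C)$ and $(1+\eta)f(C)$.

Start with $S$ consisting of one vertex of $C$. As long as some $v\in C$ satisfies $\mu(S+v)-\mu(S)>\sigma(S)/m$, add $v$ to $S$. If $f(C)=0$, then $\mu$ and $\sigma$ vanish and nothing is added. Otherwise, each addition multiplies the slack by a factor less than $1-1/m\le e^{-1/m}$. After $t$ additions we thus have $\eta\le e^{-t/m}(1+\eta)$, that is, $t\le m\ln(1+1/\eta)$. So the final set $S$ has the claimed size, and it satisfies
$$f(M(S+v,\overline C))-\mu(S)\le\frac{\sigma(S)}m\qquad\text{for all }v\in C.\tag{2}$$

If two sets $X,Z\subseteq C$ both contain $S$, then $f(X\cap Z)\ge\mu(S)$. Submodularity then gives
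$$f(X\cup Z)-\mu(S)\le\big(f(X)-\mu(S)\big)+\big(f(Z)-\mu(S)\big).$$
Applying this repeatedly to the sets $M(S+v,\overline C)$ for $v\in Q$, and using (2), we obtain
$$f(U(S,Q,\overline C))\le\mu(S)+|Q|\cdot\frac{\sigma(S)}m\le\mu(S)+\sigma(S)=(1+\eta)f(C).\qquad\square$$

### 3.2 Proof of Lemma 8

For $v\in C$, let $Z_v:=M(S+v,\overline C)$, so that $v\in Z_v\subseteq C$. These sets satisfy
$$u\in Z_v\quad\Longrightarrow\quad Z_u\subseteq Z_v.\tag{3}$$
Indeed, $Z_v\cup Z_u$ is an $(S+v)$–$\overline C$ cut, so $f(Z_v\cup Z_u)\ge f(Z_v)$. If $u\in Z_v$, then $S+u\subseteq Z_v$, and Observation 4 applies.

Call $Y\subseteq C$ *closed* if $Z_u\subseteq Y$ for all $u\in Y$. The set $C$ is closed, so there is an inclusion-wise minimal nonempty closed set $Y$ with $\gamma(Y)\equiv\gamma(C)$. As $Y=\bigcup_{v\in Y}Z_v$, we can choose an inclusion-wise minimal set $Q=\{v_1,\dots,v_\ell\}\subseteq Y$ with
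$$Y=\bigcup_{v\in Q}Z_v=U(S,Q,\overline C).$$
We need to show that $\ell\le m$. For $i=1,\dots,\ell$, let $K_i:=\{u\in Y\mid v_i\in Z_u\}$, and note that $v_i\in K_i$. These sets have two properties.

(i) *They are pairwise disjoint.* Given $u\in Y$, fix $j$ with $u\in Z_{v_j}$. If $u\in K_i$, then (3) gives $Z_{v_i}\subseteq Z_u\subseteq Z_{v_j}$. Hence $i=j$ by the minimality of $Q$.

(ii) *Removing any of them from $Y$ leaves a closed set.* Let $u\in Y\setminus K_i$ and $u'\in Z_u$. Then $u'\in Y$, and (3) gives $Z_{u'}\subseteq Z_u$. As $v_i\notin Z_u$, we get $u'\notin K_i$.

Suppose that $\ell>m$. Two of the $m+1$ sums $\gamma(K_1)+\dots+\gamma(K_j)$, for $j=0,\dots,m$, are congruent. By (i), there are thus indices $0\le a<b\le m$ such that $K:=K_{a+1}\cup\dots\cup K_b$ satisfies $\gamma(K)\equiv0$. The set $Y\setminus K$ is closed by (ii), and it has the same residue as $Y$. It contains $v_\ell$ but not $v_b$, which contradicts the minimality of $Y$. □

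This completes the proof of Theorem 1.

## 4 Further implications of the argument

The exact algorithm follows by making the error smaller than one.

*Proof of Corollary 2.* Apply Theorem 1 with $\varepsilon=1/(W+1)$. If the instance is feasible, then $\mathrm{OPT}\le W$. The value of the returned cut is therefore an integer smaller than $\mathrm{OPT}+1$. □

For general submodular functions, we only need to check where symmetry was used.

*Proof of Theorem 3.* Define $M$ and $U$ with respect to the given function $f$, and replace congruences by equalities in $\Gamma$. The proofs of Observation 4 and Theorem 5 use only that $f$ is non-negative and submodular, and that $\Gamma$ is an abelian group with $m$ elements. They therefore apply both to $f$ and to the non-negative submodular function $g(X):=f(\overline X)$. Write $M_g$ and $U_g$ for the sets defined with respect to $g$.

Lemma 6 now takes the following form: if $Y=U_g(S,Q,B)$, then $M(A,Y)=M(A,S\cup Q)$ for every nonempty $A\subseteq\overline Y$. To see this, take $Z=M_g(S+v,B)$ in its proof, replace (1) by
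$$g(\overline N\cup Z)=f(N\setminus Z)\ge f(N)=g(\overline N),$$
and invoke Observation 4 for $g$.

In the proof of Theorem 1, make the first application of Theorem 5 to $g$. It gives $Y'=U_g(S',Q',C^*)$ with
$$f(\overline{Y'})=g(Y')\le(1+\eta)\,g(\overline{C^*})=(1+\eta)f(C^*).$$
Make the second application to $f$. The rest of the analysis of Algorithm 1 is unchanged.

Finally, a submodular function given by a value oracle can be minimized in strongly polynomial time [5]. The set $M(A,B)$ can be found with at most $|V|+1$ such minimizations. Indeed, a vertex $v\notin A\cup B$ belongs to $M(A,B)$ exactly if the minimum value of an $A$–$(B+v)$ cut exceeds that of an $A$–$B$ cut. □
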